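# Minimax Regret for Factored Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the minimax regret of episodic reinforcement learning in factored Markov decision processes (MDPs). The state has $m$ variables, each with at most $W$ values and at most $d$ parents, and values are normalized to $[0,1]$. The existing upper and lower bounds differ by a factor polynomial in $m$. When the parents are known, we show that the minimax regret over $K$ episodes is $\tilde\Theta(\min\{K,\sqrt{mW^d\min\{W,m\}K}\})$, provided the horizon is at least logarithmic in $m$. This holds for every $K$ when $W\le m$, and for $K\ge W^{d+2}$ otherwise. Thus the cost of next-state alphabet size, which can be removed in tabular MDPs, returns in factored MDPs and saturates at $W=m$. When each parent set is only known to lie in a list of $M$ candidates, a second algorithm has regret $\tilde O(\sqrt{mMW^{d+1}K})$. For fixed $W$ and $d$, this is optimal for lists of size up to order $m^{d-1}$.

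## 1 Introduction

The regret of learning a tabular MDP grows with the square root of the number of state-action pairs, and this rate is optimal (Azar et al., 2017). Many systems, such as computer networks and production lines, consist of interacting components and have exponentially many states. A factored MDP describes such a system by one small conditional probability table per variable (Kearns and Koller, 1999). The parents of a variable form its *scope*, and each row of its table corresponds to one value of that scope. Every transition supplies a sample to every table, so the regret can be polynomial in the number of variables.

**Literature review.** Prior work divides according to whether the scopes are known. The table lists leading terms for known scopes, with horizon $H$, rewards in $[0,1/H]$, and state-action space $\mathcal X$.

| Reference | Bound | Leading term |
|---|---|---|
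| Osband and Van Roy (2014) | upper | $m\sqrt{HW^{d+1}K}$ |
| Tian et al. (2020) | upper | $m\sqrt{W^dK}\cdot\mathrm{poly}(\log\lvert\mathcal X\rvert)$ |
| Chen et al. (2021) | upper | $\sqrt{mW^dK\log\lvert\mathcal X\rvert}$ |
| Tian et al. (2020), Chen et al. (2021) | lower | $\sqrt{W^dK}$ |
| This paper | upper and lower | $\sqrt{mW^d\min\{W,m\}K}$ |

The works of Tian et al. and Chen et al. are the closest to ours. They obtain the optimal dependence on $H$, $K$ and the number of rows for a fixed number of variables, and leave the dependence on $m$ open.

For unknown scopes, Diuk et al. (2009) give sample complexity bounds by eliminating candidate predictors. Rosenberg and Mansour (2021) give an oracle-efficient algorithm for the average-reward criterion. Its regret is linear in $m$ and in the number of candidate scopes, and scales with $W^{d+1/2}$. For that criterion they also prove a known-scope lower bound that grows as $\sqrt{m/\log m}$.

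**Motivation for tracking $\log|\mathcal X|$.** This quantity is often absorbed into $\tilde O$. However, it is at least $m\log 2$, so it cannot be hidden when the dependence on $m$ is the question. Written out, the best earlier upper bound has order $m\sqrt{W^dK}$, a factor $m$ above the episodic lower bound.

**Contributions.** We ask: **how does the optimal regret depend on the number of variables, and what does uncertainty about their parents cost?**

For known scopes, Theorems 2 and 4 give matching bounds. For binary variables, they improve the earlier upper and lower bounds by a factor $\sqrt m$ each. Our bounds depend only logarithmically on $H$, including in the lower-order term.

For lists of $M$ candidate scopes, Theorem 3 gives regret $\tilde O(\sqrt{mMW^{d+1}K})$. Theorem 5 shows that the factor $\sqrt{mM}$ is necessary. It also shows that completely unknown scopes force regret of order $m^{d/2}\sqrt K$ for fixed $d$ and large $K$.

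**Key technical challenges.** First, adding the errors of the $m$ tables by the triangle inequality is too costly. We use an orthogonal expansion of the likelihood ratio, under which the tables share one variance budget and their interactions are of second order.

Second, a row of a tabular MDP is only tested against the optimal value function. A row of a factored MDP is tested against a different function for each value of the remaining variables. We show that this costs a factor $\min\{W,m\}$ under the square root, and that the cost is unavoidable.

Third, a wrong scope has no valid confidence interval. We control its total prediction error through its log loss.

**Organization.** Section 2 defines the model. Section 3 reduces regret to the accuracy of a transition estimate. Sections 4 and 5 treat known and uncertain scopes, and Section 6 gives the lower bounds. The appendices contain the auxiliary proofs and the hard instances.

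## 2 Problem Setup

**Notations.** For distributions $p,q$ on a finite set and a function $f$, we write $pf$ for the mean and $\sigma_p(f)$ for the standard deviation. We define
$$\mathrm{Hel}^2(p,q)\triangleq\tfrac12\|\sqrt p-\sqrt q\|_2^2,\qquad \chi^2(p,q)\triangleq\sum_y\frac{(p(y)-q(y))^2}{q(y)}.$$
We use three standard facts. The distance $\mathrm{Hel}$ is a metric bounded by 1. Its square is subadditive over product distributions. Finally,
$$2\,\mathrm{Hel}^2(p,q)\le \mathrm{KL}(p\|q)\le\log(1+\chi^2(p,q)).\tag{1}$$
The notation $\tilde O$ hides logarithms of $H$, $K$ and the total table size. It never hides $\log|\mathcal X|$.

**Factored model.** A state $s$ has $m$ variables, and variable $i$ takes $W_i\ge2$ values. An action $a$ is also a vector of finitely valued variables. Let $\mathcal X$ be the set of pairs $x=(s,a)$. For a set $Z$ of state and action variables, $x[Z]$ is the restriction of $x$ to $Z$, and $C(Z)$ is its number of possible values. The transition law is
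$$P(s'\mid x)=\prod_{i=1}^mP_i(s'_i\mid x),$$
where $P_i(\cdot\mid x)$ depends only on $x[Z_i]$. We call $Z_i$ the scope of variable $i$ and put $C_i\triangleq C(Z_i)$. The tables $P_i$ are unknown. The reward $r:\mathcal X\to[0,\infty)$ is known and need not be factored.

**Learning model.** The learner plays $K$ episodes of $H$ steps, and $T\triangleq KH$. In episode $k$ it starts from an arbitrary state $s_{k,1}$, follows a policy $\pi_k$, and observes the whole trajectory. Let $V_h^\pi$ and $V_h^*$ be the value function of $\pi$ and the optimal value function, with $V^*_{H+1}=0$. The regret is
$$R(K)\triangleq\sum_{k=1}^K\big(V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big).$$

**Assumption 1 (Normalization).** $V_h^*(s)\le1$ for all $h$ and $s$.

This holds whenever $r\le1/H$. For rewards in $[0,1]$, all our upper and lower bounds are multiplied by $H$.

**Knowledge of the scopes.** We consider two settings.

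1. **Known scopes.** The learner is given $Z_1,\dots,Z_m$. We set $D\triangleq\sum_iC_iW_i$.
2. **Candidate lists.** For each $i$, the learner is given a list of at most $M$ sets that includes $Z_i$. Every candidate has $C(Z)\le C$, and every $W_i\le W$. We set $D\triangleq mMCW$.

In both settings,
$$\ell\triangleq\log(4DTK)\ge1,\qquad \lambda\triangleq1+\log_2T.$$

## 3 Factored MDP Methodology

**Planning with a certified model.** Before each episode, both algorithms form a transition estimate $\hat P$ and two functions on $\mathcal X$ with $0<\alpha\le\rho\le1$. We call $(\hat P,\alpha,\rho)$ *valid* if, at every $x$ and for every $h\le H$,
$$\mathrm{Hel}^2(P,\hat P)\le\rho,\qquad |(\hat P-P)V^*_{h+1}|\le\sqrt\alpha\,\sigma_{\hat P}(V^*_{h+1})+\rho.\tag{2}$$
Here and below, the argument $x$ is suppressed. Both conditions hold automatically where $\rho=1$.

The learner sets $U_{H+1}=0$ and computes
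$$U_h(s)=\max_a\min\{1,\ r+\Phi(U_{h+1})\},\qquad \Phi(f)\triangleq\hat Pf+\sqrt{\alpha\,\sigma^2_{\hat P}(f)+\alpha^2}+\rho.\tag{3}$$
It then plays the maximizing actions. The operator $\Phi$ is a smooth form of the monotone bonus of Zhang et al. (2021). The analysis also uses the splitting of $U$ into $V^*$ and $U-V^*$ from Azar et al. (2017), and a change of measure of the kind used by Wang et al. (2025).

**Lemma 1.** If $\mathrm{Hel}^2(p,q)\le\eta$ and $0\le f\le1$, then
$$\sigma_q(f)\le\sigma_p(f)+\sqrt{2\eta},\qquad |qf-pf|\le\sqrt{8\eta}\,\sigma_p(f)+2\eta.$$

*Proof.* See Appendix A.

**Theorem 1.** Let $(\hat P,\alpha,\rho)$ be valid, and let $\pi$ be the policy given by (3). Along its trajectory from $s_1$, define
$$A\triangleq\mathbb E\min\Big\{1,\sum_{h=1}^H\alpha(x_h)\Big\},\qquad \Gamma\triangleq\mathbb E\min\Big\{1,\sum_{h=1}^H\rho(x_h)\Big\}.$$
Under Assumption 1, $V_1^*(s_1)-V_1^\pi(s_1)\le7\sqrt A+57\Gamma$.

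*Proof.* **Step 1: Optimism.** For $0\le f\le1$,
$$\frac{\partial\Phi(f)}{\partial f(s')}=\hat P(s')\left(1+\frac{\alpha\,(f(s')-\hat Pf)}{\sqrt{\alpha\sigma^2_{\hat P}(f)+\alpha^2}}\right)\ge0.$$
Hence $\Phi$ is monotone. By (2), $\Phi(V^*_{h+1})\ge PV^*_{h+1}$. Backward induction gives $U_h\ge V_h^*$, so $F_h\triangleq U_h-V_h^*$ takes values in $[0,1]$.

**Step 2: The error of one step.** At $x_h$, write $\sigma_h^*=\sigma_P(V^*_{h+1})$ and $\sigma_h^F=\sigma_P(F_{h+1})$. Lemma 1, (2) and $\alpha\le\rho$ give
$$\begin{aligned}
(\hat P-P)V^*_{h+1}&\le\sqrt\alpha\,\sigma_h^*+(1+\sqrt2)\rho,\\
(\hat P-P)F_{h+1}&\le\sqrt{8\rho}\,\sigma_h^F+2\rho,\\
\Phi(U_{h+1})-\hat PU_{h+1}&\le\sqrt\alpha\,\sigma_h^*+\sqrt\rho\,\sigma_h^F+(2+\sqrt2)\rho.
\end{aligned}$$
Adding them yields
$$U_h(s_h)-r(x_h)-PU_{h+1}\le b_h\triangleq2\sqrt\alpha\,\sigma_h^*+4\sqrt\rho\,\sigma_h^F+8\rho.\tag{4}$$

**Step 3: Stopping.** Let $\tau$ be the first $h$ with $\sum_{j\le h}\rho(x_j)\ge1$, and set $\tau=H+1$ if there is none. The event $\{h<\tau\}$ is determined by $x_1,\dots,x_h$. Moreover,
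$$\mathbb P(\tau\le H)\le\Gamma,\qquad\mathbb E\sum_{h<\tau}\rho(x_h)\le\Gamma,\qquad\mathbb E\sum_{h<\tau}\alpha(x_h)\le A.$$
Put $B\triangleq\mathbb E\sum_{h<\tau}b_h$. Sum (4) over $h<\tau$ and take expectations. Since $r\ge0$ and $U_\tau\le\mathbb 1\{\tau\le H\}$,
$$U_1(s_1)-V_1^\pi(s_1)\le B+\Gamma.\tag{5}$$

**Step 4: Variances.** Let $f_h$ take values in $[0,1]$, with $f_{H+1}=0$. Telescoping $f_h(s_h)^2$ gives
$$\begin{aligned}
\mathbb E\sum_{h<\tau}\sigma_P^2(f_{h+1})&=\mathbb Ef_\tau(s_\tau)^2-f_1(s_1)^2+\mathbb E\sum_{h<\tau}\big(f_h(s_h)^2-(Pf_{h+1})^2\big)\\
&\le\Gamma+2\,\mathbb E\sum_{h<\tau}\big(f_h(s_h)-Pf_{h+1}\big)_+.
\end{aligned}$$
Recall that $V_h^*(s_h)\ge r(x_h)+PV^*_{h+1}$. For $f=V^*$, the differences in the last sum are therefore nonnegative, and their expected sum telescopes to at most 1. For $f=F$, each difference is at most $b_h$ by (4). Thus
$$\mathbb E\sum_{h<\tau}(\sigma_h^*)^2\le3,\qquad\mathbb E\sum_{h<\tau}(\sigma_h^F)^2\le\Gamma+2B.$$
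By the Cauchy–Schwarz inequality,
$$B\le2\sqrt{3A}+4\sqrt{\Gamma(\Gamma+2B)}+8\Gamma\le2\sqrt{3A}+B/2+28\Gamma.$$
Hence $B\le7\sqrt A+56\Gamma$. Optimism and (5) complete the proof. ∎

**Estimating the tables.** Fix an episode, a variable $i$ and a candidate scope $Z$. Let $N_Z(x)$ count the steps of earlier episodes that agree with $x$ on $Z$. Let $N_{i,Z}(x,y)$ count those after which variable $i$ took the value $y$. With $N_Z^+\triangleq\max\{N_Z,1\}$, define
$$\hat P_{i,Z}(y\mid x)\triangleq\frac{N_{i,Z}(x,y)+\ell}{N_Z(x)+W_i\ell},\qquad u_{i,Z}(x)\triangleq\frac{W_i\ell}{N_Z^+(x)}.\tag{6}$$
These quantities stay fixed during the episode.

For the analysis, we attach an independent i.i.d. *tape* to each row of each true table. The $j$-th visit to a row reads the $j$-th entry of its tape. This leaves the law of the process unchanged.

**Lemma 2.** There is an event $\mathcal E_1$ of probability at least $1-1/(2K)$ on which the following holds for all episodes, all $i$ and all $x$. With $p=P_i(\cdot\mid x)$, $\hat p=\hat P_{i,Z_i}(\cdot\mid x)$ and $u=u_{i,Z_i}(x)$,
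$$\log(1+\chi^2(p,\hat p))\le4u,\qquad \mathrm{Hel}^2(p,\hat p)\le2u.$$
If $u\le1/3$, then also $\chi^2(p,\hat p)\le5u$, and $p\le4\hat p$ pointwise.

**Lemma 3.** For every $Z$ and every sequence of trajectories, with counts taken at the start of episode $k$,
$$\sum_{k=1}^K\min\Big\{1,\sum_{h=1}^H\frac1{N_Z^+(x_{k,h})}\Big\}\le\lambda\,C(Z).$$

*Proof of Lemmas 2 and 3.* See Appendix A.

## 4 Fact-UCB Algorithm

This section treats known scopes. Define
$$\Lambda\triangleq\ell+\log|\mathcal X|+m\log(T+1),\qquad\kappa_i\triangleq\min\{W_i\ell,\Lambda\}.$$
The first argument of the minimum pays for estimating an entire row. The second pays for estimating only the expectations that planning requires.

**Algorithm details.** Write $\hat P_i=\hat P_{i,Z_i}$, $N_i=N_{Z_i}^+$ and $u_i=u_{i,Z_i}$.

> **Algorithm 1 (Fact-UCB).** In each episode:
> 1. Form $\hat P=\prod_i\hat P_i$ from (6).
> 2. Set $\alpha=\min\{1,8\sum_i\kappa_i/N_i\}$ and $\rho=\min\{1,8\sum_iu_i\}$.
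> 3. Play the policy given by (3).

**Regret analysis.** By Theorem 1, it suffices to prove validity and then to sum $\alpha$ and $\rho$.

**Lemma 4.** With probability at least $1-1/K$, the triple of Fact-UCB is valid in every episode.

*Proof.* Fix $x$ and $V=V^*_{h+1}$. Let $g_i(y)$ be the expectation of $V(s')$ under $\hat P(\cdot\mid x)$ given $s_i'=y$, and put $\sigma_i=\sigma_{\hat P_i}(g_i)$. The functions $g_i(s_i')-\hat PV$ are the projections of $V-\hat PV$ onto mutually orthogonal subspaces of $L^2(\hat P)$. Therefore
$$\sum_i\sigma_i^2\le\sigma^2_{\hat P}(V).\tag{7}$$

**Step 1: Concentration.** Fix $i$, $x$, $h$ and deterministic values in $\{0,\dots,T\}$ for the $m$ counts at $x$, with the $i$-th count positive. Form the estimates from tape prefixes of these lengths. Then $g_i$ depends only on tapes of other variables, so it is independent of the empirical distribution $\bar P_i$ of the $i$-th prefix. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$,
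$$|(\bar P_i-P_i)g_i|\le\sigma_{P_i}(g_i)\sqrt{2\Lambda/N_i}+\Lambda/N_i.\tag{8}$$
There are at most $m|\mathcal X|H(T+1)^m$ choices. Hence (8) holds for all of them, and thus for the realized counts, except with probability $2mHe^{-\ell}\le1/(2K)$.

Assume this event and $\mathcal E_1$. We may also assume $\rho(x)<1$. Then $u\triangleq\sum_iu_i<1/8$, all counts at $x$ are positive, and $\alpha=8\sum_i\kappa_i/N_i$. Subadditivity and Lemma 2 give $\mathrm{Hel}^2(P,\hat P)\le2u\le\rho$.

**Step 2: Interactions.** Let $\delta_i=P_i/\hat P_i-1$. Under $\hat P$, these are independent and centered, with variances $v_i=\chi^2(P_i,\hat P_i)\le5u_i$. Expand
$$P/\hat P=\prod_i(1+\delta_i)=1+\sum_i\delta_i+\xi.$$
Products over distinct index sets are orthogonal. With $v=\sum_iv_i\le1$, we obtain $\hat P\xi=0$ and
$$\hat P\xi^2=\prod_i(1+v_i)-1-v\le e^v-1-v\le v^2.$$
Since $\sigma_{\hat P}(V)\le1/2$, it follows that $|\hat P(\xi V)|\le5u/2$. Consequently,
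$$|(P-\hat P)V|\le\sum_i|(P_i-\hat P_i)g_i|+5u/2.\tag{9}$$

**Step 3: Single tables.** We claim that
$$|(P_i-\hat P_i)g_i|\le\sigma_i\sqrt{8\kappa_i/N_i}+2u_i.\tag{10}$$
If $\kappa_i=W_i\ell$, Cauchy–Schwarz bounds the left side by $\sigma_i\sqrt{v_i}\le\sigma_i\sqrt{5\kappa_i/N_i}$.

Otherwise $\kappa_i=\Lambda<W_i\ell$, and we use (8). The bound $P_i\le4\hat P_i$ gives $\sigma_{P_i}(g_i)\le2\sigma_i$, and $\Lambda/N_i\le u_i$. Also, $\hat P_i$ mixes $\bar P_i$ with the uniform distribution, which has weight at most $u_i$. Thus $|(\hat P_i-\bar P_i)g_i|\le u_i$, and (10) follows.

Substitute (10) into (9), and apply Cauchy–Schwarz and (7). This gives
$$|(P-\hat P)V|\le\sqrt\alpha\,\sigma_{\hat P}(V)+9u/2,$$
which implies the second condition in (2). ∎

**Theorem 2.** Under Assumption 1, for any known scopes, Fact-UCB satisfies
$$\mathbb E[R(K)]\le20\sqrt{\lambda K\sum_{i=1}^mC_i\kappa_i}+456\,\lambda\ell\sum_{i=1}^mC_iW_i+1.$$

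*Proof.* The map $t\mapsto\min\{1,t\}$ is subadditive, and $8\kappa_i\ge1$. Lemma 3 therefore gives, on every sample path,
$$\sum_k\min\Big\{1,\sum_h\alpha(x_{k,h})\Big\}\le8\lambda\sum_iC_i\kappa_i,\qquad\sum_k\min\Big\{1,\sum_h\rho(x_{k,h})\Big\}\le8\lambda\ell D.$$
By Lemma 4, invalid episodes contribute at most 1 to the expected regret. Validity is determined before an episode begins, so Theorem 1 applies conditionally to each valid episode. Summing and using Jensen's inequality proves the bound. ∎

## 5 Fact-Elim Algorithm

We now treat candidate lists. As in Diuk et al. (2009), the learner discards candidates that predict poorly and regards disagreement among the survivors as uncertainty. We measure prediction by log loss, which controls the Hellinger distance through a standard likelihood-ratio argument (Zhang, 2006).

**Algorithm details.** Let $\beta\triangleq CW\ell\lambda$. Initially every candidate $Z$ of every variable $i$ is active, with score $L_{i,Z}=0$.

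> **Algorithm 2 (Fact-Elim).** In each episode:
> 1. Choose any active $\hat Z_i$ for each $i$, and form $\hat P=\prod_i\hat P_{i,\hat Z_i}$.
> 2. Set $\alpha=\rho=\min\{1,8\eta\}$, where
> $$\eta\triangleq\sum_i\ \max_{Z\text{ active for }i}\big[2\,\mathrm{Hel}^2(\hat P_{i,\hat Z_i},\hat P_{i,Z})+4u_{i,Z}\big].$$
> 3. Play the policy given by (3). Call step $h$ *scored* if $\sum_{j<h}\rho(x_j)<1$.
> 4. For each scored step, add $-\log\hat P_{i,Z}((s_{h+1})_i\mid x_h)$ to every $L_{i,Z}$.
> 5. For each $i$, deactivate the candidates whose score exceeds the smallest active score by more than $11\beta$.

The counts in (6) use all steps, whether scored or not.

**Regret analysis.** The next lemma shows that the true scopes survive and that each candidate contributes only $O(\beta)$ to the total uncertainty.

**Lemma 5.** With probability at least $1-1/K$, every triple of Fact-Elim is valid and
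$$\sum_k\min\Big\{1,\sum_h\rho(x_{k,h})\Big\}\le416\,mM\beta.$$

*Proof.* **Step 1: Likelihood ratios.** All sums in this step are over the scored steps so far. Let $L_i^*$ be the score obtained by predicting with $P_i$. Whether a step is scored, and all predictions at that step, are determined before its transition.

For $y\sim p$ and a strictly positive $q$,
$$\mathbb E\sqrt{q(y)/p(y)}=1-\mathrm{Hel}^2(p,q),\qquad \mathbb E\,[p(y)/q(y)]=1+\chi^2(p,q).$$
Thus the exponentials of the left sides of
$$\sum\mathrm{Hel}^2(P_i,\hat P_{i,Z})-\tfrac12(L_{i,Z}-L_i^*)\le\ell,\tag{11}$$
$$L_{i,Z_i}-L_i^*-\sum\log\big(1+\chi^2(P_i,\hat P_{i,Z_i})\big)\le\ell\tag{12}$$
are nonnegative supermartingales starting at 1. By Ville's inequality, (11) and (12) hold at all times, for all $i$ and $Z$, except with probability $2mMe^{-\ell}\le1/(2K)$. Assume this event and $\mathcal E_1$.

**Step 2: The true scopes survive.** Suppose $Z_i$ has been active in all episodes so far. In these episodes $\rho\ge\min\{1,32u_{i,Z_i}\}$.

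Within one episode, the sum of $u_{i,Z_i}$ over all scored steps except the last is at most $1/32$. The last contributes at most $W\ell$. The scored sum is therefore at most
$$2W\ell\min\Big\{1,\sum_h1/N_{Z_i}^+(x_h)\Big\}.$$
By Lemma 3, its total over the episodes is at most $2\beta$. Lemma 2 and (12) now give
$$L_{i,Z_i}-L_i^*\le8\beta+\ell\le9\beta.\tag{13}$$
By (11), every candidate has $L_{i,Z}-L_i^*\ge-2\beta$. Hence $Z_i$ is not deactivated, and by induction it is always active.

**Step 3: Validity.** Since $Z_i$ is active, the triangle inequality and Lemma 2 give
$$\mathrm{Hel}^2(P,\hat P)\le\sum_i\big[2\,\mathrm{Hel}^2(\hat P_{i,\hat Z_i},\hat P_{i,Z_i})+4u_{i,Z_i}\big]\le\eta.$$
Lemma 1, with $p=\hat P$ and $q=P$, then proves (2).

**Step 4: Total uncertainty.** Let $k$ be the last episode at whose start $Z$ is active for $i$. At that time $L_{i,Z}\le L_{i,Z_i}+11\beta$. By (11) and (13), the sum of $\mathrm{Hel}^2(P_i,\hat P_{i,Z})$ over the scored steps before episode $k$ is at most $11\beta$.

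The triangle inequality also gives
$$\rho\le32\sum_i\ \sum_{Z\text{ active for }i}\big[\mathrm{Hel}^2(P_i,\hat P_{i,Z})+u_{i,Z}\big].$$
Restricting the sum in $\min\{1,\sum_h\rho(x_h)\}$ to scored steps does not change its value. Apply subadditivity of the minimum and sum over episodes. Before the factor 32, the Hellinger term of each pair $(i,Z)$ contributes at most $11\beta+1$, where the 1 covers its last active episode. Its $u_{i,Z}$ term contributes at most $\beta$ by Lemma 3. The total is at most $32\cdot13\,mM\beta$. ∎

**Theorem 3.** Under Assumption 1, Fact-Elim satisfies
$$\mathbb E[R(K)]\le1310\sqrt{mMCW\,\ell\lambda K}+1.$$

*Proof.* Let $\Gamma_k$ be the quantity $\Gamma$ for episode $k$, conditional on its past. Since $\alpha=\rho$ and $\Gamma_k\le1$, Theorem 1 bounds the regret of a valid episode by $64\sqrt{\Gamma_k}$. Lemma 5 gives $\sum_k\mathbb E\Gamma_k\le416\,mM\beta+1$, and invalid episodes cost at most 1 in expectation. Jensen's inequality finishes the proof. ∎

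## 6 Lower Bounds

**A class of factored MDPs.** Let $\mathfrak M(m,W,d,H)$ consist of the factored MDPs with at most $m$ state variables, at most $m$ action variables, at most $W$ values per variable, scopes of size at most $d$, and rewards in $[0,1/H]$. The hard instances below have a fixed initial state and a reward that reads a single binary variable. They therefore also apply to formulations that require factored rewards. Throughout, $c>0$ denotes a universal constant.

**Theorem 4.** Let $m\ge32$, $W\ge2$, $2\le d\le m/4$ and $H\ge6\log_2m$. There are known scopes such that, for every $K$ and every learner, some MDP in $\mathfrak M(m,W,d,H)$ with these scopes has
$$\mathbb E[R(K)]\ge c\min\Big\{K,\sqrt{mW^d\min\{W,m\}K}\Big\}.$$

*Sketch of the proof.* Each episode activates one row, chosen at random from a number of rows of order $mW^d$. The row hides $w$ bits, with $w$ of order $\min\{W,m\}$. It outputs a random position and a noisy copy of the bit in that position. The learner must store guesses for all $w$ bits before it sees the position. The alphabet size limits the number of positions, and the number of variables limits the storage. Appendix B gives the proof.

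**Corollary 1.** Under the conditions of Theorem 4, suppose that $W\le m$ or $K\ge W^{d+2}$. The minimax regret over $\mathfrak M(m,W,d,H)$ with known scopes is
$$\tilde\Theta\Big(\min\Big\{K,\sqrt{mW^d\min\{W,m\}K}\Big\}\Big).$$

*Proof.* In this class $\log|\mathcal X|\le2m\log W$, so $\kappa_i=\tilde O(\min\{W,m\})$. Theorem 2 gives the upper bound
$$\tilde O\big(\sqrt{mW^d\min\{W,m\}K}+mW^{d+1}\big),$$
and the regret is also at most $K$. If $W\le m$, use $\min\{K,mW^{d+1}\}\le\sqrt{mW^{d+1}K}$. If $W>m$ and $K\ge W^{d+2}$, the square-root term dominates. Theorem 4 gives the lower bound. ∎

**Theorem 5.** Let $W,d\ge2$, $m\ge8d$, $H\ge6\log_2m$ and $1\le M\le(m/(8d))^{d-1}$. There are candidate lists of size at most $M$ such that, for every $K$ and every learner, some MDP in $\mathfrak M(m,W,d,H)$ consistent with them has
$$\mathbb E[R(K)]\ge c\min\Big\{K,\sqrt{(m/d)\,M\,(W-1)^dK}\Big\}.$$

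*Sketch of the proof.* The dynamics let the learner test only one row of one candidate scope per episode. One such row is slightly better than all the others. Appendix B gives the proof.

**Remark 1.** For fixed $W$ and $d$, Theorems 3 and 5 give the minimax rate $\tilde\Theta(\min\{K,\sqrt{mMK}\})$ in the stated range of $M$.

With no information about the scopes, Fact-Elim can use all sets of $d$ variables as candidates. For fixed $d$ and $K\ge(mW)^d$, the minimax regret then lies between $\Omega(\sqrt{(mW)^dK})$ and $\tilde O(\sqrt{(mW)^{d+1}K})$. In particular, its dependence on the number of possible scopes cannot be logarithmic.

## 7 Discussion

**Background.** In tabular MDPs, the leading regret term depends on the number of rows of the transition table and not on their length. Earlier factored bounds have the same form when $\log|\mathcal X|$ is suppressed.

**Contributions.** Once $m$ is tracked, each row costs $\min\{W,m\}$ under the square root. Thus, for $W\le m$, the worst-case regret is governed by the total number of table entries. For larger alphabets, the number of variables caps the cost of a row.

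**Future directions.** Corollary 1 concerns the worst scopes of a given size and does not characterize each individual structure. It also leaves out the range where $W>m$ and $K<W^{d+2}$. For completely unknown scopes, a gap of $\sqrt{mW}$ remains. Finally, our guarantees are statistical: like the algorithms of Tian et al. (2020) and Chen et al. (2021), recursion (3) plans over the full state space. Whether a standard planning oracle suffices for these rates is not addressed here.

## Appendix A: Proofs of the Auxiliary Lemmas

**Proof of Lemma 1.** Let $g=f-pf$, so that $|g|\le1$. Then
$$\sigma_q(f)\le\|\sqrt q\,g\|_2\le\|\sqrt p\,g\|_2+\|\sqrt q-\sqrt p\|_2\le\sigma_p(f)+\sqrt{2\eta}.$$
Using the same bound on $\|\sqrt q\,g\|_2$,
$$|qf-pf|=|\langle\sqrt q-\sqrt p,\ (\sqrt q+\sqrt p)g\rangle|\le\sqrt{2\eta}\,\big(2\sigma_p(f)+\sqrt{2\eta}\big).\qquad∎$$

**Proof of Lemma 2.** Consider a tape with law $p$ and a prefix of length $1\le N\le T$. Let $a_y$ be the number of occurrences of $y$, and put $b_y=Np(y)$. The relative-entropy form of Chernoff's bound and (1) give
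$$\mathbb P\big(|\sqrt{a_y}-\sqrt{b_y}|>\sqrt\ell\big)\le2e^{-\ell}.$$
Let $\mathcal E_1$ be the event that no such deviation occurs for any tape, $y$ or $N$. Its complement has probability at most $2DTe^{-\ell}=1/(2K)$.

Assume $\mathcal E_1$ and put $c_y=a_y+\ell$. We have $b_y\le c_y+2\sqrt{a_y\ell}\le2c_y$. If $a_y\ge\ell$, then $b_y\ge c_y-2\sqrt{a_y\ell}$. If $a_y<\ell$, then $|b_y-c_y|\le c_y\le2\ell$. In both cases $(b_y-c_y)^2\le4\ell c_y$. Therefore
$$\sum_y\frac{b_y^2}{c_y}=\sum_y\Big(2b_y-c_y+\frac{(b_y-c_y)^2}{c_y}\Big)\le N+3W_i\ell.$$
Since $\hat p(y)=c_y/(N+W_i\ell)$ and $u=W_i\ell/N$, this gives
$$1+\chi^2(p,\hat p)\le(1+u)(1+3u),\qquad p\le2(1+u)\hat p.$$
These inequalities and (1) imply all the claims. If $N=0$, then $\hat p$ is uniform and $u=W_i\ell>1/3$. The claims then follow from $1+\chi^2(p,\hat p)\le W_i\le e^{4u}$. ∎

**Proof of Lemma 3.** Fix a value of $x[Z]$. Let $n_k$ be its number of visits in episode $k$, and let $N_k=\sum_{j<k}n_j$. The first episode that visits it contributes at most 1. Each later episode contributes at most
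$$\min\{1,n_k/N_k\}\le\log_2(N_{k+1}/N_k).$$
These terms sum to at most $\log_2T$. Subadditivity of the minimum over the $C(Z)$ values proves the lemma. ∎

## Appendix B: Proofs of Theorems 4 and 5

Both constructions use state variables as gates, each recomputed at every step from its scope. Embedding bandit problems in a factored MDP through such gates follows Rosenberg and Mansour (2021). A prime denotes the value at the next step. All variables start at 0, except for one variable $c_1$, which starts at 1 and obeys $c_1'=0$.

**Proof of Theorem 4.** Let $q=2^L$ be the largest power of two at most $m/16$. Let $w$ be the largest power of two at most $\min\{W/2,q\}$. Put $t=L+2$ and $t'=t+L+2+\log_2w$. The action consists of $w$ bits $a_0,\dots,a_{w-1}$. The state has five parts.

1. *Clock.* The variables $c_1,\dots,c_{t'}$ obey $c'_{j+1}=c_j$. Thus $c_j=1$ exactly at step $j$.

2. *Selector.* A fair coin is resampled at every step. Take a binary tree of depth $L$ with root $c_2$. A child is nonzero at the next step exactly when its parent is nonzero and the coin points to it. Internal nodes are binary, and a nonzero leaf takes a uniform value in $\{1,\dots,W-1\}$. Call the leaves $g_1,\dots,g_q$. Exactly one is nonzero at step $t$, and all are zero at other steps. Another $d-1$ variables, denoted $z$, are resampled uniformly from $\{0,\dots,W-1\}$ at every step. The *active row* is $(i,g_i,z)$ at step $t$, where $g_i\ne0$. It is uniform over $J=q(W-1)W^{d-1}$ possibilities.

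3. *Unknown tables.* For $i\le q$, the variable $y_i$ has scope $(g_i,z)$. If $g_i=0$, then $y_i'=0$. Otherwise $y_i'=2j+e$, where $j$ is uniform in $\{0,\dots,w-1\}$, and the bit $e$ equals a hidden bit $\theta(i,g_i,z,j)$ with probability $1/2+\varepsilon$.

4. *Storage.* For $j<w$, set $p_j'=a_j\wedge c_t$ and $b_j'=b_j\vee p_j$. From step $t+2$ onward, $b_j$ equals the action bit $a_j$ chosen at step $t$.

5. *Payment.* A binary tree of maximum gates over $y_1,\dots,y_q$ has root $y$, which equals $2j+e$ at step $t+1+L$. For each $l<w$, set $f_l'=\mathbb 1\{y=2l+b_l\}$. A binary OR tree over these variables has root $f$, which equals $\mathbb 1\{e=b_j\}$ at step $t'$. Finally, set $o'=f\wedge c_{t'}$ and $G'=G\vee o$. The reward is $G/H$.

All alphabets have size at most $W$, and all scopes have size at most $d$. The number of state variables is at most
$$3L+4q+4w+d+2\le11q+d\le m.$$
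If $e=b_j$, then $G$ equals 1 from step $t'+2\le3L+6\le H/2$ onward. Otherwise it remains 0. The return is therefore $\gamma\,\mathbb 1\{e=b_j\}$ for a fixed $\gamma\ge1/2$.

We now apply Assouad's argument. There are $n=Jw\ge c\,mW^d\min\{W,m\}$ hidden bits. Draw them independently and uniformly, and set
$$\varepsilon=\tfrac16\min\{1,\sqrt{n/K}\}.$$
The optimal policy stores the hidden bits of the active row. A wrong guess at the sampled position loses $2\gamma\varepsilon\ge\varepsilon$ in expectation.

Fix one hidden bit and condition on all the others. Regardless of the actions, an episode samples this bit with probability $1/n$, and no other transition depends on it. By the chain rule, the divergence between the histories under its two values is at most
$$\frac Kn\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\varepsilon)\,\|\,\mathrm{Ber}(\tfrac12-\varepsilon)\big)\le\frac{16K\varepsilon^2}n\le\frac49.$$

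In any given episode, the active row is independent of $\theta$ and of earlier episodes, and nothing observed up to step $t$ adds information about $\theta$. The same divergence bound therefore holds at the time of the guess, conditional on this bit's row being active. Pinsker's inequality bounds the total variation distance by $1/2$, so the guess is wrong with probability at least $1/4$. The position $j$ is drawn independently of the guesses. Averaging over rows and positions, the Bayesian regret is at least $K\varepsilon/4$. Some fixed $\theta$ attains this bound. ∎

**Proof of Theorem 5.** Let $q=2^L$ be the largest power of two at most $m/(4d)$. Then $q\ge2$ and $q>m/(8d)$. The action has $d$ variables $a_1,\dots,a_d\in\{0,\dots,W-1\}$.

Build $d$ binary trees of depth $L$ with common root $c_1$. In tree $j$, a child equals 1 at the next step exactly when its parent equals 1 and the parity of $a_j$ points to it. Attach to leaf $i$ a variable $g_{j,i}$, whose next value is $a_j$ if the leaf equals 1, and 0 otherwise. At step $L+2$, each tree has at most one nonzero $g_{j,i}$, whose position and value the learner chooses. At all other steps these variables are zero.

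Fix a set $\mathcal T\subseteq\{1,\dots,q\}^{d-1}$ of size $M$. For each $i\le q$, add a binary variable $y_i$ with candidate scopes
$$\{g_{1,i},g_{2,i_2},\dots,g_{d,i_d}\},\qquad(i_2,\dots,i_d)\in\mathcal T.$$
All other scopes are known. A binary OR tree over $y_1,\dots,y_q$ has root $y$. Set $G'=G\vee y$, with reward $G/H$. There are at most $4dq\le m$ state variables. If some $y_i$ becomes 1, then $G=1$ from step $2L+4\le H/2$ onward, and the return is a fixed $\gamma\ge1/2$. Otherwise the return is 0.

In the reference MDP, $y_i'$ is a fair bit when $g_{1,i}\ne0$, and is 0 otherwise. An *arm* consists of an index $i$, one of its candidate scopes, and an assignment of nonzero values to that scope. There are $J=qM(W-1)^d\ge2$ arms. The learner can activate any arm, and activates at most one in each episode. For each arm, define an alternative MDP in which that row gives $y_i'=1$ with probability $1/2+\varepsilon$, where
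$$\varepsilon=\tfrac16\min\{1,\sqrt{J/K}\}.$$
Every alternative is consistent with the lists.

We finish with the bandit argument of Auer et al. (2002). Under the reference MDP, some arm is activated at most $K/J$ times in expectation. The divergence from the reference history to the history under its alternative is at most $4\varepsilon^2K/J$. By Pinsker's inequality, its expected number of activations under that alternative is at most
$$K/J+K\sqrt{2\varepsilon^2K/J}\le3K/4.$$
Every other episode loses at least $\gamma\varepsilon$ in expectation. The regret is therefore at least $K\varepsilon/8$. ∎
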